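\documentclass{article}

\usepackage[british]{babel}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=3.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PD}{\mathcal{PD}}
\newcommand{\HC}{\mathcal{HC}}
\newcommand{\Link}{\mathcal{L}}
\newcommand{\CLink}{\mathcal{CL}}
\newcommand{\Ultra}{\mathfrak{U}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\deft}[1]{\textbf{\boldmath #1}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short proof that partial dendrograms\\embed into ultrametrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
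\maketitle

\begin{abstract}
Agglomerative clustering that respects a strict partial order must stop before it has merged
everything, and its output is a forest called a \emph{partial dendrogram}. Bakkelund's theory of
order preserving clustering rests on a theorem that embeds these forests into the ultrametrics on
the data set. We prove this theorem in a few lines, directly from the definitions, by describing
which pairs lie within a given distance. The proof needs no decomposition into trees, no gluing of
ultrametric spaces, and no appeal to the bijection between dendrograms and ultrametrics.

The same description shows that the clustering method is idempotent. We also give a short proof
that optimised complete linkage is NP-hard, repairing the original reduction.
\end{abstract}

\begin{center}
\begin{minipage}{.88\textwidth}
{\bf Keywords} Hierarchical clustering $\cdot$ Partial dendrogram $\cdot$
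Ultrametric completion $\cdot$ Strict partial order $\cdot$ Complete linkage
\end{minipage}
\end{center}

\section{Introduction}

A hierarchical clustering can be drawn as a tree, or recorded as the table of heights at which
pairs of points first share a cluster. The table is an ultrametric, and comparing it with the input
dissimilarity tells us how well the tree fits the data. \citet{Bakkelund2022} extended this way of
judging a clustering to strictly ordered data. In this paper, we simplify the proof of the theorem
that makes the extension possible.

\subsection{Problem overview}

Suppose that $X=\{a,b,c\}$, that $a<b$, and that $b$ and $c$ are merged at height $1$. The cluster
$\{a\}$ now lies strictly below $\{b,c\}$, so the process stops, and the table has no entries for
$(a,b)$ and $(a,c)$. The \emph{ultrametric completion} fills every such gap with a number $K$ that
exceeds the height of the last merge by $\eps$. Here $K=1+\eps$.

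The embedding theorem makes three assertions. The completed table is an ultrametric; it is the
table of the tree obtained by joining all remaining clusters at height $K$; and it determines the
forest it came from.

\subsection{Outline of our method and contributions}

We ask which pairs have an entry of at most $t$. For $t<K$ they are the pairs merged by height $t$,
and for $t\ge K$ they are all pairs. Either way they form an equivalence relation, and this gives
the first two assertions. The third holds because $K$ is the largest entry, so the gaps can be
found again.

\subsubsection{Summary of contributions}

What \citet{Bakkelund2022} calls his main result is a clustering method, given by a definition.
We take the main theorem to be the embedding on which that definition is built, and which his
abstract announces. We also treat two further theorems about the method. With numbers referring to
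the arXiv version of his paper, we prove the following at full strength:
\begin{itemize}
\item The embedding theorem (his Theorems 19 and 20, including the ultrametric property that he
  obtains from Lemma 17). This is our Theorem~\ref{thm:embedding}.
\item Idempotency for every convex linkage function (his Theorem 26).
\item NP-hardness of optimised complete linkage (his Theorem 11).
\end{itemize}
The first two proofs use no outside result. The third uses only the NP-hardness of computing the
clique number of a graph \citep{Karp1972}.

\subsection{Related work}

\subsubsection{Dendrograms and ultrametrics}

Reading an ultrametric as a nested family of equivalence relations is a classical idea
\citep{Johnson1967,JardineSibson1971}, and it is the idea we use. It underlies the bijection between
dendrograms and ultrametrics in \citet[Theorem 9]{CarlssonMemoli2010}. Hierarchies that need not end
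in one cluster appear as \emph{persistent sets} in \citet{CarlssonMemoli2013}.

\subsubsection{Order preserving clustering}

The only earlier proof of the embedding theorem that we know of is that of \citet{Bakkelund2022}.
It builds a dendrogram on each component of the forest, converts these to ultrametrics, and glues
them by a lemma proved by induction. It then compares the result with the completed tree in three
cases, and invokes the classical bijection for injectivity. Our simplification is to apply the
classical idea once, to the whole forest, which makes all of these steps unnecessary. The
definitions are Bakkelund's. The facts about ordered quotients in Section~\ref{sec:ordered} are
standard; see \citet[\S 3.1]{Blyth2005} and \citet[\S 4]{Bakkelund2022}.

\subsubsection{Partitioning graphs into cliques}

Our hardness proof passes through \emph{cluster deletion}, the problem of partitioning a graph into
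cliques while cutting as few edges as possible \citep{ShamirSharanTsur2004}. It pads a graph with
universal vertices. This device is used for cluster deletion by \citet{CaoXu2026} and
\citet{Adriaens2026}, and we claim no novelty for it.

\subsection{Organisation of the remainder of this paper}

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:partial} contains the entire proof
of the embedding theorem. Sections~\ref{sec:ordered} and~\ref{sec:optimised} treat idempotency and
hardness, and Section~\ref{sec:summary} concludes.

\section{Background}
\label{sec:background}

Throughout, $X$ is a finite non-empty set and $\R_+=[0,\infty)$.

\subsection{Relations and partitions}

A \deft{strict partial order} is an irreflexive, transitive relation. Given one on $X$, a partition
of $X$ is \deft{regular} if its blocks carry a strict partial order $<'$ such that $x<y$ implies
$[x]<'[y]$, where $[x]$ is the block of $x$. In particular, a regular partition separates
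comparable points. We write $S(X)$ for the partition into singletons.

\subsection{Dendrograms and ultrametrics}

Let $\theta$ assign a partition of $X$ to each $t\in\R_+$, so that $\theta(s)$ refines $\theta(t)$
when $s\le t$. Write $x\sim_t y$ if $x$ and $y$ share a block of $\theta(t)$. The relevant
conditions on $\theta$ are:
\begin{description}
\item[D1.] For every $t$ there is a $\delta>0$ with $\theta(t+\delta)=\theta(t)$.
\item[D2.] $\theta(t)=\{X\}$ for all large $t$.
\item[D3.] $\theta(0)=S(X)$.
\end{description}

\begin{definition}
The map $\theta$ is a \deft{partial dendrogram} if it satisfies D1 and D3. A partial dendrogram is
a \deft{dendrogram} if it satisfies D2, and is \deft{proper} otherwise. We let $\PD(X,<)$ be the set
of partial dendrograms whose values are all regular.
\end{definition}

If the order is non-empty, some pair is never merged, so every member of $\PD(X,<)$ is proper.

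As $X$ is finite, $\theta$ has a final value $\theta(\infty)$. By D1, each value of $\theta$ is
taken at a least height. The least height at which $\theta(\infty)$ is taken is the \deft{diameter}
$\diam(\theta)$. When D1 and D2 hold, we put
\[
\Psi_X(\theta)(x,y)\ =\ \min\{\,t \mid x\sim_t y\,\}.
\]

A \deft{dissimilarity measure} is a symmetric map $d:X\times X\to\R_+$ that vanishes on the
diagonal. It is an \deft{ultrametric} if $d(x,z)\le\max\{d(x,y),d(y,z)\}$ for all $x,y,z\in X$.

\section{Partial dendrograms}
\label{sec:partial}

A partial dendrogram can be completed as a table or as a tree.

\begin{definition}
Let $\theta$ be a partial dendrogram, let $\eps\ge0$, and set $K=\diam(\theta)+\eps$.
The \deft{ultrametric completion} $\Ultra_\eps(\theta)$ and the \deft{completed dendrogram}
$\kappa_\eps(\theta)$ are given by
\begin{align*}
\Ultra_\eps(\theta)(x,y)&=
\begin{cases}
\min\{\,t\mid x\sim_t y\,\} & \text{if $x$ and $y$ share a block of $\theta(\infty)$},\\
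K & \text{otherwise},
\end{cases}\\
\kappa_\eps(\theta)(t)&=
\begin{cases}
\theta(t) & \text{if $t<K$},\\
\{X\} & \text{if $t\ge K$}.
\end{cases}
\end{align*}
\end{definition}

These are the maps of \citet[\S 5]{Bakkelund2022}. He computes the minimum after restricting
$\theta$ to the block containing $x$ and $y$, which does not affect whether $x\sim_t y$.

The map $\kappa_\eps(\theta)$ agrees with $\theta$ on $[0,K)$ and equals $\{X\}$ on $[K,\infty)$, so
it satisfies D1 and D2, and it is a dendrogram when $K>0$. The degenerate case $K=0$ arises only
when $\eps=0$ and nothing is merged. The theorem covers that case too.

\begin{theorem}[Embedding]\label{thm:embedding}
Let $\theta$ be a partial dendrogram over $X$, let $\eps\ge0$, and let $u=\Ultra_\eps(\theta)$.
\begin{enumerate}
\item The map $u$ is an ultrametric, and $u=\Psi_X(\kappa_\eps(\theta))$.
\item If $\eps>0$ and $\theta$ is proper, then $u$ determines $\theta$ through
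\begin{equation}\label{eq:inverse}
x\sim_t y\quad\Longleftrightarrow\quad u(x,y)\le t\ \text{ and }\ u(x,y)<\max u.
\end{equation}
\end{enumerate}
In particular, if $\eps>0$ and $<$ is a non-empty strict partial order, then
$\Ultra_\eps=\Psi_X\circ\kappa_\eps$ is injective on $\PD(X,<)$, and hence so is $\kappa_\eps$.
\end{theorem}

\begin{proof}
A pair that is ever merged is merged by height $\diam(\theta)\le K$, and every other pair has
$u(x,y)=K$. So, for all $t\in\R_+$,
\begin{equation}\label{eq:threshold}
\boxed{\ u(x,y)\le t\quad\Longleftrightarrow\quad x\sim_t y\ \text{ or }\ t\ge K.\ }
\end{equation}
The right hand side says that $x$ and $y$ share a block of $\kappa_\eps(\theta)(t)$. Taking the
least such $t$ gives $u=\Psi_X(\kappa_\eps(\theta))$. Sharing a block is an equivalence relation,
so $u$ is symmetric and zero on the diagonal, and transitivity at $t=\max\{u(x,y),u(y,z)\}$ is the
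ultrametric inequality.

If $\theta$ is proper, some pair is never merged, so $\max u=K$. If also $\eps>0$, then
$\diam(\theta)<K$, so the pairs that are merged are exactly those with $u(x,y)<\max u$. Each of them
is merged from height $u(x,y)$ onwards, which is~\eqref{eq:inverse}.
\end{proof}

Formula~\eqref{eq:inverse} does not mention $\eps$. Thus we get slightly more than injectivity:
$u$ determines both $\theta$ and $\eps=\max u-\diam(\theta)$.

\begin{example}
Properness cannot be dropped. On $X=\{a,b\}$, the partial dendrogram with no merges has the same
completion as the dendrogram that merges $a$ and $b$ at height $\eps>0$. The original proof of
injectivity leaves its use of the non-empty order implicit. In the proof above, it enters through
the equality $\max u=K$.
\end{example}

\section{Hierarchical clustering of ordered sets}
\label{sec:ordered}

We now recall Bakkelund's method, and deduce its idempotency from~\eqref{eq:threshold}.

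\subsection{Order preserving merges}

Given a partition $Q$ of $(X,<)$, draw an arc from a block $A$ to a block $B$, possibly the same
one, whenever $a<b$ for some $a\in A$ and $b\in B$. Then $Q$ is regular exactly when this digraph
has no cycle. Indeed, an order witnessing regularity contains all the arcs, and the transitive
closure of an acyclic digraph is a strict partial order. Two distinct blocks are
\deft{non-comparable} if no path leads from either to the other.

\begin{lemma}\label{lem:merge}
Let $A$ and $B$ be distinct blocks of a regular partition $Q$. If they are non-comparable, merging
them gives a regular partition. Conversely, if they lie in one block of a regular partition $P$ that
$Q$ refines, they are non-comparable.
\end{lemma}

\begin{proof}
A cycle created by the merge must visit $A\cup B$, and so gives a path of positive length in $Q$
with both ends in $\{A,B\}$. There is no such path. Conversely, a path between $A$ and $B$ in $Q$
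would project to a closed walk of positive length in $P$.
\end{proof}

A \deft{linkage function} $\Link$ assigns a number $\Link(A,B,d)=\Link(B,A,d)\ge0$ to each pair of
disjoint clusters. It is \deft{convex} if this number always lies between the minimum and the
maximum of $d$ on $A\times B$. Single, average and complete linkage take the minimum, the mean and
the maximum, so all three are convex.

A \deft{run} on $(X,<,d)$ starts from $S(X)$. As long as there are non-comparable clusters, it merges
a non-comparable pair of least linkage, breaking ties arbitrarily. That linkage is the
\deft{height} of the merge. The \deft{output} $\theta$ sends $t$ to the partition formed by the last
merge of height at most $t$, or to $S(X)$ if there is none. Its values are regular by
Lemma~\ref{lem:merge}, and it satisfies D1. It also satisfies D3 unless a merge has height $0$. This
exception is harmless, as neither~\eqref{eq:threshold} nor the proof below uses D3.

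\begin{definition}
Let $\D^\Link(X,<,d)$ be the set of outputs of all runs. For $\eps>0$ and $1\le p<\infty$, the
\deft{order preserving hierarchical agglomerative clustering} of $(X,<,d)$ is the set
\[
\HC^{<\Link}_{opt,\eps}(X,<,d)\ =\ \argmin_{\theta\in\D^\Link(X,<,d)}\norm{\Ultra_\eps(\theta)-d}_p,
\]
where $\norm{f}_p^p=\sum_{x,y\in X}|f(x,y)|^p$.
\end{definition}

\subsection{Idempotency}

\begin{theorem}[Idempotency]
Let $\Link$ be convex, let $\eps>0$, and let $u=\Ultra_\eps(\theta)$ for some
$\theta\in\D^\Link(X,<,d)$. Then every run on $(X,<,u)$ has output $\theta$. In particular,
$\HC^{<\Link}_{opt,\eps}(X,<,u)=\{\theta\}$.
\end{theorem}

\begin{proof}
Fix a run on $(X,<,u)$ and a height $t\le\diam(\theta)$. By~\eqref{eq:threshold}, we have $u\le t$
within the blocks of $\theta(t)$ and $u>t$ between them. Suppose that the current partition strictly
refines $\theta(t)$. Two clusters in the same block of $\theta(t)$ are non-comparable by
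Lemma~\ref{lem:merge}, and have linkage at most $t$ by convexity. Clusters in different blocks have
linkage above $t$. So the run continues with a merge inside a block, at height at most $t$.

The run therefore reaches $\theta(t)$ through merges of height at most $t$. Any later merge joins
two unions of blocks of $\theta(t)$, and so has height above $t$. Hence the output agrees with
$\theta$ at $t$. Taking $t=\diam(\theta)$ shows that the run reaches $\theta(\infty)$. It stops
there, as the run producing $\theta$ did, so the outputs agree for all larger $t$ as well.
\end{proof}

\section{Optimised hierarchical clustering}
\label{sec:optimised}

When the order is empty, every run ends in $\{X\}$, and $\Ultra_\eps(\theta)=\Psi_X(\theta)$. The
method is then called \deft{optimised hierarchical clustering}, and for complete linkage it is
written $\HC^{\CLink}_{opt}(X,d)$.

Given a graph on $X$, let $d$ be $1$ on edges and $2$ on all other pairs of distinct vertices.
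Complete linkage cannot decrease as clusters grow, so a run first builds cliques at height~$1$,
and then joins them at height~$2$. For its output $\theta$, the ultrametric $\Psi_X(\theta)$
therefore differs from $d$ only on edges between different blocks of $\theta(1)$, and there it
differs by~$1$. If $\cut(\theta)$ is the number of these edges, then
\begin{equation}\label{eq:cut}
\norm{\Psi_X(\theta)-d}_p^p\ =\ 2\cut(\theta).
\end{equation}

\begin{theorem}
For every $1\le p<\infty$, finding a member of $\HC^{\CLink}_{opt}(X,d)$ is NP-hard, even if $d$
takes only the values $1$ and $2$ off the diagonal.
\end{theorem}

\begin{proof}
Let $G=(V,E)$ have $n\ge1$ vertices and clique number $\omega$. Add a set $W$ of $n^2$ vertices
adjacent to each other and to all of $V$, and define $d$ on $X=V\cup W$ as above.

A run may begin by gathering $W$ and a largest clique of $G$ into one cluster, since these merges
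all have the least possible height~$1$. Such a run cuts no edge inside $W$, at most $n^2(n-\omega)$
edges between $W$ and $V$, and fewer than $n^2$ edges inside $V$. By~\eqref{eq:cut}, every optimal
$\theta$ thus has $\cut(\theta)<n^2(n-\omega+1)$. So some vertex of $W$ is separated in $\theta(1)$
from at most $n-\omega$ vertices of $V$. Since all blocks of $\theta(1)$ are cliques, we obtain
\[
\omega\ =\ \max_{B\in\theta(1)}|B\cap V|.
\]
Computing $\omega$ is NP-hard \citep{Karp1972}.
\end{proof}

\begin{example}
The reduction of \citet[Theorem 11]{Bakkelund2022} uses the same $d$ without $W$, and asserts that an
optimal $\theta(1)$ contains a largest clique. This can fail. Take four disjoint triangles, choose
one vertex in each, and join the four chosen vertices pairwise. A run that first builds the
triangles cuts $6$ edges. A run that has the unique $4$-clique as a block of $\theta(1)$ cuts at
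least $8$, and so is not optimal.
\end{example}

\section{Summing up}
\label{sec:summary}

The embedding of partial dendrograms into ultrametrics follows from the
equivalence~\eqref{eq:threshold} and the observation that the completion height is the largest
distance. The argument supplies an explicit inverse, and it also yields idempotency. Hardness for
complete linkage follows from a count of cut edges.

\subsection{Future work topics}

Identity~\eqref{eq:cut} relies on every merge having height $1$ or $2$. Average linkage produces
intermediate heights, so our argument does not settle Bakkelund's conjecture that optimised average
linkage is NP-hard.

\end{document}
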